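# Sensors for DeepONet: The sharp cost of long-time prediction for the randomly forced pendulum

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep operator network (DeepONet) sees its input only at $m$ fixed sensors. For the gravity pendulum driven by a Gaussian random field, the experiments that introduced DeepONet suggested that $m\propto\sqrt T$ sensors are needed to predict up to time $T$, whereas the accompanying theorem asked for exponentially many. We prove that the true order is $T^{5/4}$. With $CT^{5/4}$ equispaced sensors, a DeepONet can recover the whole trajectory to accuracy $e^{-\sqrt T}$ with high probability. With $o(T^{5/4})$ sensors, however they are placed and decoded, the position of the bob is asymptotically predicted no better than by ignoring the data. We also find the joint dependence on horizon and accuracy, and show that the worst order among Lipschitz dynamic systems is $T^{3/2}$. The exponent $5/4$ comes from a weak form of chaos: we prove that the pendulum typically amplifies perturbations by a factor $\exp(\Theta(\sqrt T))$.

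## 1 Introduction

The universal approximation theorem for operators [1] guarantees that finitely many point values of an input function suffice to approximate a continuous operator. Their number limits what any network can achieve, since neither training nor additional layers can restore information that the sensors have missed. We ask how this number grows with the prediction time.

Consider the benchmark of Lu, Jin and Karniadakis [2],
$$\dot\theta=p,\qquad \dot p=-k\sin\theta+u(t),\qquad \theta_0=p_0=0, \tag{1}$$
with state $z_t=(\theta_t,p_t)$. The input $u$ is the mean-zero Gaussian random field (GRF) on $\mathbb R$ with radial-basis function (RBF) covariance $R(t-s)=e^{-(t-s)^2/2l^2}$. The parameters $k,l>0$ are fixed. A *predictor with $m$ sensors* is any measurable function of $u(x_1),\dots,u(x_m)$ and $t$. The points $x_j\in\mathbb R$ are deterministic, and they may depend on the horizon $T$.

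**Theorem 1 (Number of Sensors for the Gravity Pendulum).** *For every $\delta\in(0,1)$ there are $c,C,T_0>0$ with the following property. Let $T\ge T_0$ and $e^{-T}\le\varepsilon\le1$, and set*
$$m_*(T,\varepsilon)=T\Big(\sqrt T+\log\frac1\varepsilon\Big)^{1/2}.$$

*(a) If $m\ge Cm_*$, there is a DeepONet for each component of $z$, reading $m$ equispaced sensors in $[0,T]$, such that the output $\hat z$ satisfies $\mathbb P(\sup_{t\le T}|\hat z_t-z_t|\le\varepsilon)\ge1-\delta$.*

*(b) If $m\le cm_*$, every predictor with $m$ sensors satisfies $\mathbb P(|\hat z_T-z_T|\le\varepsilon)\le\delta$.*

Thus all accuracies between $1$ and $e^{-\sqrt T}$ cost the same order $T^{5/4}$.

The sufficient condition in [2, Theorem 2] combines linear interpolation with Gronwall's inequality and is exponential in $T$. Its authors noted that it is loose, and fitted $m\propto\sqrt T$ to computations on short horizons. Lanthaler, Mishra and Karniadakis [3] obtained super-exponential decay of the encoding error for an RBF kernel and analyzed the pendulum on a fixed interval; see also [4]. Their approach multiplies the encoding error by the Lipschitz constant of the operator. Tracking $T$ in such an argument leads to $T^{3/2}$ (Theorem 4). The lower bounds in [5, 6] concern network size and training data. We know of no earlier result that determines the order in $T$ of the number of sensors for this problem.

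Several of our ideas come from other fields. For Markovian forcing, diffusive behavior of the momentum in periodic potentials is proved in [7, 8], and the role of the time spent at low momentum is developed in [9]. Instability of the pendulum under weak noise is analyzed perturbatively in [10], and stretched exponential instability is known for intermittent maps [11]. Our lower bound follows the principle of Furstenberg, Ledrappier and Baxendale [12–14] that a lack of entropy production forces extra invariance. Here the force is analytic and non-Markovian, the momentum is not tight, and the Lyapunov exponent is zero. We therefore prove a version of the principle at the scale $\sqrt T$.

Section 2 outlines the method, Section 3 states three further results, and Section 4 concludes. The appendices contain the proofs.

## 2 Methodology

### 2.1 Resolution and amplification

With $n$ sensors per unit time, the RBF field can be reconstructed to accuracy $e^{-cn^2}$. If the dynamics amplifies errors by $\Sigma$, a density $n\approx\sqrt{\log\Sigma}$ is therefore enough. The momentum of the pendulum diffuses, and during fast rotation gravity averages out. Exponential amplification occurs only at low momentum, where the pendulum spends a total time of order $\sqrt T$. This leads to $\log\Sigma\lesssim\sqrt T$ and $n\approx T^{1/4}$.

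### 2.2 Inputs that the sensors cannot distinguish

For the lower bound, we add to $u$ two independent random multiples of bumps that vanish at all sensors. This produces twin trajectories with the same data. Since the flow preserves area, their final states carry only $O(n^2+\log T)$ information about $u$.

When $n^2=o(\sqrt T)$, the force is then nearly Gaussian even after conditioning on the final states. We can integrate by parts both forward and backward in time. Comparing the two formulas gives symmetries of the joint occupation measure of the twins, and these force them to separate.

## 3 Number of sensors for long-time prediction

Below the threshold, even coarse predictions fail.

**Theorem 2 (Loss of Predictability).** *Let $T\to\infty$ and $m=o(T^{5/4})$.*

*(a) For every fixed $K$ and any predictors $\hat p$ with $m$ sensors, $\mathbb P(|\hat p_T-p_T|\le K)\to0$.*

*(b) For any complex-valued predictors $B$ with $m$ sensors,*
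$$\liminf_{T\to\infty}\frac1T\int_0^T\mathbb E|e^{i\theta_t}-B_t|^2\,dt\ge1 .$$

The value $1$ is attained by $B=0$. By Theorem 1(a), the best mean squared error for the bob position $e^{i\theta}$ tends instead to $0$ when $m/T^{5/4}\to\infty$.

Let $\Phi_{s,t}$ be the flow of (1) from time $s$ to time $t$, and define the amplification $\Sigma_T=\max_{0\le s,t\le T}\|D\Phi_{s,t}(z_s)\|$.

**Theorem 3 (Stretched Exponential Sensitivity).** *For every $\delta>0$ there is $C$ such that, for all large $T$,*
$$\mathbb P\big(C^{-1}\sqrt T\le\log\Sigma_T\le C\sqrt T\big)\ge1-\delta .$$

For the general systems considered in [2], the exponent is larger.

**Theorem 4 (Lipschitz Dynamic Systems).** *Let $\dot{\boldsymbol s}=\boldsymbol g(\boldsymbol s,u,t)$ have a fixed initial state, where $\boldsymbol g$ is continuous and globally Lipschitz in $(\boldsymbol s,u)$, uniformly in $t$. Then $O(T^{3/2})$ equispaced sensors allow a DeepONet to reach uniform error $e^{-T}$ on $[0,T]$ with probability tending to one. For $\dot s=s+u$, any predictors with $o(T^{3/2})$ sensors satisfy $\mathbb P(|\hat s_T-s_T|\le K)\to0$ for every fixed $K$.*

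Theorems 1–4 are proved in Appendix D.

## 4 Conclusion

We have determined, up to constants, the number of sensors needed to predict the forced pendulum. The required sensor density grows like $T^{1/4}$, so the empirical square-root law cannot persist at long times.

The results are asymptotic, and we have not identified the constants or their dependence on $k$ and $l$. The upper bounds hold in probability and do not address network size or training. It remains open whether adaptive sensors or general linear measurements can lower the exponent.

## References

[1] T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Trans. Neural Networks* 6, 1995.

[2] L. Lu, P. Jin and G. E. Karniadakis. DeepONet: Learning nonlinear operators for identifying differential equations based on the universal approximation theorem of operators. arXiv:1910.03193.

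[3] S. Lanthaler, S. Mishra and G. E. Karniadakis. Error estimates for DeepONets: A deep learning framework in infinite dimensions. arXiv:2102.09618.

[4] T. De Ryck and S. Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. arXiv:2205.11393.

[5] A. Mukherjee and A. Roy. Size lowerbounds for deep operator networks. arXiv:2308.06338.

[6] N. Kovachki, S. Lanthaler and H. Mhaskar. Data complexity estimates for operator learning. arXiv:2405.15992.

[7] J. Clark and C. Maes. Diffusive behavior for randomly kicked Newtonian particles in a spatially periodic medium. arXiv:0910.0984.

[8] D. Dolgopyat, B. Fayad, L. Koralov and S. Yan. Energy growth for systems of coupled oscillators with partial damping. arXiv:2312.01207.

[9] J. Clark and L. Dubois. A Brownian particle in a microscopic periodic potential. arXiv:1110.0688.

[10] K.-D. Nguyen Thu Lam and J. Kurchan. Stochastic perturbation of integrable systems: a window to weakly chaotic systems. arXiv:1305.4503.

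[11] P. Gaspard and X.-J. Wang. Sporadicity: between periodic and chaotic dynamical behaviors. *Proc. Natl. Acad. Sci. USA* 85, 1988.

[12] H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.

[13] F. Ledrappier. Positivity of the exponent for stationary sequences of matrices. *Lecture Notes in Math.* 1186, 1986.

[14] P. Baxendale. Lyapunov exponents and relative entropy for a stochastic flow of diffeomorphisms. *Probab. Theory Related Fields* 81, 1989.

[15] V. Bogachev. *Gaussian Measures.* AMS, 1998.

[16] J. Traub, G. Wasilkowski and H. Woźniakowski. *Information-Based Complexity.* Academic Press, 1988.

[17] R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

## Appendix A. Notation and diffusion of the momentum

| Symbol | Meaning |
|---|---|
| $\langle x\rangle$ | $(1+x^2)^{1/2}$ |
| $\mathcal C$ | the cylinder $(\mathbb R/2\pi\mathbb Z)\times\mathbb R$ |
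| $e_\theta,e_p$ | the coordinate vector fields |
| $c_0$ | $\max(1,k)$ |
| $H$ | the Cameron–Martin space of $u$ |
| $\partial_h$ | derivative with respect to $u$ in the direction $h$ |
| $N_t$ | $1+u(t)^2+u'(t)^2$ |

Constants $c,C>0$ may change between lines. They may depend on $k,l$ and on objects declared fixed, but not on $T$ or $u$. Limits are taken along an arbitrary sequence $T\to\infty$.

The vector field in (1) is divergence free and $c_0$-Lipschitz, with bounded second derivatives. Hence, for every force,
$$\det D\Phi_{s,t}=1,\qquad \|D\Phi_{s,t}-I\|\le e^{c_0|t-s|}-1,\qquad \|D^2\Phi_{s,t}\|\le Ce^{C|t-s|}, \tag{2}$$
$$|z_t(u+h)-z_t(u)|\le\int_0^te^{c_0(t-s)}|h(s)|\,ds. \tag{3}$$

We use the following standard facts [15]. The norm $\|h\|_H^2$ is a constant multiple of $\int|\hat h(\omega)|^2e^{l^2\omega^2/2}d\omega$. Both $\sup|h|$ and the total variation distance between $u$ and $u+h$ are at most $\|h\|_H$. If $X$ is a linear functional of $u$ and $h(s)=\mathbb E[Xu(s)]$, then
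$$\mathbb E[e^{\lambda X}G(u)]=e^{\lambda^2\mathbb EX^2/2}\,\mathbb EG(u+\lambda h),\qquad \mathbb E[XG]=\mathbb E\,\partial_hG. \tag{4}$$
The first identity holds for bounded $G$. The second holds for differentiable $G$ when $G$ and $\partial_hG$ have polynomial growth.

Call a trajectory *admissible* if it solves (1) with force $u+b$, where $b$ is independent of $u$ and $|b|\le T^{-3}$. We first show that conditioning on low momentum does not make the force large.

**Lemma 5.** *Let $z$ be admissible, and let $w>0$ be bounded with $|(\log w)'|\le1$. Let $0\le s\le t$, and let $X$ be $u(t)$, $u'(t)$ or $\int_s^tu$. For every $r\ge1$,*
$$\mathbb E[w(p_s)|X|^r]\le C_r(1+\|X\|_{L^2})^r\,\mathbb Ew(p_s).$$

*Proof.* The function $h$ in (4) satisfies $|h(x)|\le Ce^{-c(s-x)^2}$ for $x\le s$. By (3) and (4),
$$\mathbb E[w(p_s)e^{\lambda X}]\le e^{\lambda^2\mathbb EX^2/2+C|\lambda|}\,\mathbb Ew(p_s).$$
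Take $\lambda=\pm(1+\|X\|_{L^2})^{-1}$. ∎

Note that $\|\int_s^tu\|_{L^2}\le C\sqrt{t-s}$.

Next we average out the fast rotation. Let $\zeta$ be smooth, with $\zeta(p)=0$ for $|p|\le1/2$ and $\zeta(p)=1$ for $|p|\ge1$. Define the corrected momentum
$$q=p-\zeta(p)\left[\frac{k\cos\theta}{p}+\frac{ku\sin\theta-\frac12k^2\sin^2\theta}{p^3}\right],\qquad |q-p|\le C(1+|u|\langle p\rangle^{-3}). \tag{5}$$
When $b=0$ and $|p|\ge1$, the time derivative of $p-k\cos\theta/p$ is $u+(ku\cos\theta-k^2\sin\theta\cos\theta)/p^2$. Differentiating $\theta$ in the last term of $q$ cancels this quotient.

It follows that $\dot q_t=u(t)+\mathcal E_t$, where $\mathcal E$ equals $b\,\partial_pq$ plus a polynomial of degree at most two in $(u,u')$. The coefficients of this polynomial and their first derivatives in $z$ are $O(\langle p\rangle^{-3})$. With $\rho(p)=\langle p\rangle^{-3}+T^{-3}$, we obtain
$$|\mathcal E_t|\le CN_t\rho(p_t),\qquad |\partial_h\mathcal E_t|\le CN_t\rho(p_t)\big(|\partial_hz_t|+|h(t)|+|h'(t)|\big). \tag{6}$$
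The term $T^{-3}$ can be omitted at times when $b=0$.

**Lemma 6.** *Let $z^1,z^2$ be admissible, with the same $u$ and with $(b^1,b^2)$ independent of $u$. Write $\boldsymbol q=(q^1,q^2)$, $\partial=\partial_1+\partial_2$ and $\kappa_t=\int_0^tR$. Let $F$ be smooth, with $|\partial_iF|+|\partial_i\partial F|\le M\langle q^i\rangle$ for $i=1,2$. For $[a,a']\subset[0,T]$, set*
$$\Lambda=\sum_i\int_a^{a'}\mathbb E\langle p^i_t\rangle^{-2}dt,\qquad \Lambda_F=\sum_i\int_a^{a'}\mathbb E\big[\langle p^i_t\rangle^{-2}\mathbf 1_{\{\boldsymbol q_t\in\operatorname{supp}F\}}\big]dt .$$
*Then*
$$\Big|\mathbb EF(\boldsymbol q_{a'})-\mathbb EF(\boldsymbol q_a)-\int_a^{a'}\kappa_t\,\mathbb E\,\partial^2F(\boldsymbol q_t)\,dt\Big|\le CM(1+\Lambda)^{1/2}\Lambda_F^{1/2}.$$

*Proof.* Take $h=R(\cdot-t)$. Since $q^i_0=0$, we have $\partial_hq_t^i=\kappa_t+\int_0^t\partial_h\mathcal E^i_s\,ds$. Applying (4) with $X=u(t)$ gives
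$$\frac d{dt}\mathbb EF(\boldsymbol q_t)=\kappa_t\mathbb E\,\partial^2F+\sum_i\mathbb E\Big[\partial_iF\,\mathcal E^i_t+\partial_i\partial F\int_0^t\partial_h\mathcal E_s^i\,ds\Big].$$
By (3) and (6), $|\partial_h\mathcal E^i_s|\le Ce^{-c(t-s)^2}N_s\rho(p^i_s)$. Dropping the index $i$, each bracket is at most
$$CM\langle p_t\rangle^{-1}\mathbf 1_{\{\boldsymbol q_t\in\operatorname{supp}F\}}\Big(Y_{t,t}+\int_0^te^{-c(t-s)^2}Y_{s,t}\,ds\Big),\qquad Y_{s,t}=\langle p_t\rangle\langle q_t\rangle N_s\rho(p_s).$$

Both $\langle p_t\rangle$ and $\langle q_t\rangle$ are at most $C\langle p_s\rangle(1+t-s+|\int_s^tu|+|u(t)|)$. Lemma 5 and the trivial bound $\|p_s\|_{L^8}\le CT$ therefore give
$$\mathbb EY_{s,t}^2\le C(1+t-s)^4\big(\mathbb E\langle p_s\rangle^{-2}+T^{-2}\big).$$
So the second moment of the large parenthesis has integral at most $C(1+\Lambda)$ over $[a,a']$, with the times $s<a$ contributing $O(1)$. The Cauchy–Schwarz inequality finishes the proof. ∎

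Taking $F=(q^1)^2$ on $[0,t]$, and using $\Lambda_F\le\Lambda\le2t$, yields
$$\mathbb E(q^i_t)^2+\mathbb E(p^i_t)^2\le C(1+t). \tag{7}$$

Now take $F=(L^2+(q^1)^2)^{1/2}$ on $[\tau,T]$, where $L,\tau\ge1$. We may use $M=2/L$, and $\partial^2F\ge c/L$ for $|q^1|\le L$. The increment of $\mathbb EF$ is at most $\mathbb E|q^1_T|$. Hence $\int_\tau^T\mathbb P(|q^1_t|\le L)dt\le C(L\sqrt T+\Lambda)$.

By (5), $|q-p|\le C$ unless $|u|\langle p\rangle^{-2}>1$. By Lemma 5, the latter event has time-integrated probability at most $C\Lambda$. Therefore
$$\int_\tau^T\mathbb P(|p^i_t|\le L)\,dt\le C(L\sqrt T+\Lambda)\qquad(L\ge1), \tag{8}$$
with $C$ independent of $L$.

## Appendix B. Sampling the Gaussian random field

**Lemma 7.** *Take $m$ equispaced sensors in $[0,T]$, with spacing $h=T/(m-1)$, and an integer $r$ with $2\le r\le\min(m,\,l^2/(eh)^2)$. There is a reconstruction $\hat u$, linear in the data, such that $\mathbb E\int_0^T|u-\hat u|\le Te^{-r}$.*

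*Proof.* On each cell, interpolate by a polynomial at $r$ consecutive sensors that include the endpoints of the cell. The product of the distances to these nodes is at most $r!h^r$. The Hermite–Genocchi formula and Minkowski's inequality give $\|u(t)-\hat u(t)\|_{L^2}\le h^r\|u^{(r)}(0)\|_{L^2}$. Finally, $\mathbb Eu^{(r)}(0)^2=(2r-1)!!\,l^{-2r}\le(r/l^2)^r$. ∎

Functions that vanish at the sample points are a standard tool for lower bounds [16]. We need one that also approximates an impulse.

**Lemma 8.** *There is $C_0$ with the following property. Let $n\ge1$ be an integer, let $\tau\ge C_0n$, and take any $m\le n\tau/50$ sensors. Then there are $t_*\in[\tau/9,2\tau/5]$ and a smooth probability density $\varphi$ such that $\varphi(x_j)=\varphi'(x_j)=0$ for all $j$, $\|\varphi\|_H+\|\varphi'\|_H\le e^{Cn^2}$, and*
$$\varphi(t_*+x)\le Cn^2\Big(\frac{\sin x}{x}\Big)^{2n}e^{-x^2/4l^2},\qquad |\varphi'(t_*+x)|\le Cn^4e^{-x^2/8l^2}. \tag{9}$$

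*Proof.* Consider the points $t$ for which some interval $[t-r,t+r]$ contains more than $nr$ sensors. By Vitali's covering lemma, they form a set of measure at most $10m/n\le\tau/5$. Choose $t_0\in[\tau/8,3\tau/8]$ outside this set. The ordered distances from $t_0$ to the sensors satisfy $d_j\ge j/n$. Put
$$g(t)=e^{-(t-t_0)^2/4l^2}\prod_{j=1}^m\Big(1-\frac{(t-t_0)^2}{d_j^2}\Big)^2 .$$
The product formula for $\sinh$ gives
$$|g(t_0+x+iy)|\le\exp\big(2\pi n(|x|+|y|)+(y^2-x^2)/4l^2\big).$$
Since $g(t_0)=1$, the maximum of $g$ on $\mathbb R$ is attained at a point $t_*$ with $|t_*-t_0|\le8\pi l^2n$. This point lies in the required interval if $C_0$ is large.

Divide $g$ by $g(t_*)\ge1$. Now $0\le g\le1$ on $\mathbb R$, and the three-lines theorem gives $|g(t+iy)|\le e^{Cn^2|y|}$ for $|y|\le1$. Cauchy's estimate on discs of radius $n^{-2}$ gives $|g'|\le Cn^2$ on $\mathbb R$. Consequently the function
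$$g(t_*+x)\,(\sin x/x)^{2n}e^{-x^2/4l^2}$$
has integral at least $cn^{-2}$. Normalize it to define $\varphi(t_*+x)$. It has double zeros at the sensors and satisfies (9).

Moreover,
$$|\varphi(t_*+x+iy)|\le\exp\big(Cn^2+Cn|y|+y^2/2l^2-x^2/4l^2\big).$$
Shifting the Fourier integral to $|y|=l^2|\omega|$ gives $|\hat\varphi(\omega)|\le\exp(Cn^2+Cn|\omega|-l^2\omega^2/2)$. This implies the norm bounds. ∎

We now construct the twin trajectories. Fix large constants $C_1\ge C_0$ and $C_2$, depending only on $k,l$, and suppose that
$$C_1\sqrt T\le\tau\le T,\qquad \log T\le n\le\sqrt T,\qquad m\le n\tau/50. \tag{10}$$
Set $\sigma=e^{-C_2n^2}$. For $\xi\in\mathbb R^2$, write $\varphi_\xi=\xi_1\varphi+\xi_2\varphi'$. Let $\xi^1,\xi^2$ be uniform on the disc of radius $\sigma$, independent of each other and of $u$. Let $z^i$ solve (1) with force $u+\varphi_{\xi^i}\mathbf 1_{[0,\tau/2]}$. After time $\tau/2$, both twins follow the flow $\Phi$ driven by $u$.

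**Lemma 9.** *Under (10), the following hold for large $T$.*

*(a) The input $u+\varphi_{\xi^i}$ has the same sensor values as $u$. Its law is within $o(1)$ of the law of $u$ in total variation.*

*(b) The twins are admissible, and $|z_t^i-z_t(u+\varphi_{\xi^i})|\le e^{-3c_0T}$ on $[0,T]$.*

*(c) For $t\in[\tau/2,T]$, the points $z^1_t,z^2_t$ are independent and identically distributed given $u$, with density at most $2\sigma^{-2}$ on $\mathcal C$. Their distance in $\mathcal C$ is at least $\frac12e^{-c_0T}|\xi^1-\xi^2|$.*

*Proof.* For large $C_2$ we have $\|\varphi_{\xi^i}\|_H\le e^{-n^2}\le T^{-3}$, which gives (a) and admissibility. By (3) and (9), the truncation changes the trajectory by at most $Cn^4e^{c_0T-c\tau^2}$. This gives (b) for large $C_1$.

For (c), fix $u$ and let $z^\xi$ be the truncated trajectory with parameter $\xi$. Put $y(\xi)=\Phi_{\tau/2,t_*}(z^\xi_{\tau/2})$. Differentiating $s\mapsto\Phi_{s,t_*}(z^\xi_s)$ gives
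$$y(\xi)=y(0)+\int_0^{\tau/2}\varphi_\xi(s)\,D\Phi_{s,t_*}(z_s^\xi)e_p\,ds .$$
By (3) and (9), $|\partial_\xi z_s^\xi|\le Cn^4e^{c_0|s-t_*|}$. Together with (2), this gives $Dy(\xi)=Dy(0)+O(n^8|\xi|)$.

Write $Q(s)=D\Phi_{s,t_*}(z_s^0)$. The variational equation gives $Q'e_p=-Qe_\theta$. After an integration by parts, the columns of $Dy(0)$ are
$$\int_0^{\tau/2}\varphi\,Qe_p\qquad\text{and}\qquad\int_0^{\tau/2}\varphi\,Qe_\theta+o(1).$$
By (9), $\int\varphi(s)(e^{c_0|s-t_*|}-1)ds\to0$. So the columns tend to $e_p$ and $e_\theta$, uniformly in $u$.

Thus $y$ is $2$-bi-Lipschitz on the disc, and its image has diameter less than $1$. Since $z^\xi_t=\Phi_{t_*,t}(y(\xi))$ for $t\ge\tau/2$, part (c) follows from (2). ∎

## Appendix C. Time spent at low momentum

Throughout this appendix $m=o(T^{5/4})$. We construct the twins with
$$\tau=C_1\sqrt T+T\,(m/T^{5/4})^{1/2},\qquad n=\lceil\log T+50m/\tau\rceil .$$
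Then (10) holds, $\tau=o(T)$, and $\log(1/\sigma)=o(\sqrt T)$. Let $Z_t=(z_t^1,z_t^2)\in\mathcal C^2$, and let $\Lambda$ be as in Lemma 6 for the interval $[\tau,T]$. Define
$$S=\sqrt T+\Lambda,\qquad \nu_T(f)=\frac1S\int_\tau^T\mathbb Ef(Z_t)\,dt .$$

Embed $\mathcal C$ in $\mathbb R^3$ by $(\cos\theta,\sin\theta,p)$. Write the chord from $z^1$ to $z^2\ne z^1$ as $d\,\omega$, with $d>0$ and $\omega\in\mathbb S^2$. The pair thus determines a point $(z^1,d,\omega)$ of $\mathcal Y=\mathcal C\times[0,\infty)\times\mathbb S^2$. A *test function* is a smooth compactly supported function either of this point of $\mathcal Y$ or of $z^1$ alone.

For a vector field $V$ on $\mathcal C$, let $Vf$ be the derivative of $f$ when both points move along $V$. The chord then has velocity $O(\|V\|_{C^1}d)$. Hence each test function has constants $C,K$ such that, with $\chi=\mathbf 1_{\{|p^1|\le K\}}$,
$$|f|\le C\chi,\qquad |Vf|\le C\chi\,\|V\|_{C^1(|p|\le K)},\qquad |\nabla f|\le C(1+1/d). \tag{11}$$

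The next lemma is the main step.

**Lemma 10.** *For every fixed test function $f$, we have $\nu_T(Vf)\to0$ when $V$ is $e_p$, $e_\theta$ or $\cos\theta\,e_p$.*

*Proof.* Define
$$J_{t,s}(z)=(D\Phi_{t,t+s}(z))^{-1}e_p,\qquad \Psi_T(s)=\frac1S\int_\tau^T\mathbb E\,(J_{t,s}f)(Z_t)\,dt .$$
The variational equation gives
$$\partial_sJ_{t,s}=-(D\Phi_{t,t+s})^{-1}e_\theta,\qquad \partial_s^2J_{t,s}=-k\cos\theta_{t+s}\,J_{t,s}, \tag{12}$$
where $\theta_{t+s}$ is the angle of $\Phi_{t,t+s}(z)$. By (2), the $C^1$ norms of $J_{t,s}$ and $\partial_sJ_{t,s}$ are at most $Ce^{C|s|}$. Since $\nu_T(\chi)\le C$, we get $|\Psi_T|+|\Psi_T'|\le Ce^{C|s|}$.

Fix $x\in\mathbb R$. Steps 1–3 show that $(R*\Psi_T)(x)\to0$.

**Step 1: forward integration by parts.** Condition on $\xi^1\ne\xi^2$ and apply (4) with $X=u(t+x)$, where $t\ge\tau$. This is allowed because Lemma 9(c) bounds $d$ from below uniformly in $u$. An impulse at a time $t+s\in[\tau/2,t]$ moves both twins along the same field $J_{t,s}$.

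By (3) and (11), the times before $\tau/2$ contribute at most
$$Ce^{-c\tau^2}\,\mathbb E(1+1/d)\le Ce^{-c\tau^2+c_0T}/\sigma ,$$
where $c$ depends only on $l$. This is $O(1/T)$ because $C_1$ is large. Extending the remaining integral to $-\infty$ also costs $O(1/T)$. Therefore
$$\mathbb E[f(Z_t)u(t+x)]=\int_{-\infty}^0R(s-x)\,\mathbb E(J_{t,s}f)(Z_t)\,ds+O(1/T). \tag{13}$$

**Step 2: a backward exponential inequality.** Let $v\in[0,1)$, and let $t_j=\tau+v+j$ range over $[\tau,T]$. Put $h_j=R(\cdot-t_j-x)$. For a deterministic pair $Z$ of distinct final states, define the following functions of $u$:
$$a_j=f(\Phi_{T,t_j}Z),\qquad \chi_j=\chi(\Phi_{T,t_j}Z),\qquad A_{ji}=\partial_{h_i}a_j,$$
$$\mathcal D(Z,u)=\sum_j\big(a_j\,u(t_j+x)-A_{jj}\big).$$
Variation of constants from time $T$ gives
$$A_{ji}=-\int_0^{T-t_j}R(s-x-i+j)\,(J_{t_j,s}f)(\Phi_{T,t_j}Z)\,ds. \tag{14}$$
Thus $|A_{ji}|\le C\chi_je^{C(i-j)}$ for $i\ge j$, and $|A_{ji}|\le C\chi_je^{-c(i-j)^2}$ for $i<j$. For suitable constants $\Gamma$ and $C_*$, the conjugate matrix $\tilde A_{ji}=A_{ji}e^{\Gamma(j-i)}$ therefore satisfies $\sum_i|\tilde A_{ji}|\le C_*\chi_j$.

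We now use the finite-dimensional form of Ramer's change of variables [17]. The matrix $G=(R(i-j))$ is positive definite, with norm at most $C$. Write $u=u^\perp+\sum_iy_ih_i$, where $(Gy)_j=u(t_j+x)$. Then $y$ is independent of $u^\perp$ and has density proportional to $e^{-y^{\mathsf T}Gy/2}$.

Let $|\lambda|\le1/(2C_*)$ and fix $u^\perp$. The map $y\mapsto\lambda a(y)$ is a contraction in the norm $\max_je^{\Gamma j}|y_j|$, so $y\mapsto y-\lambda a(y)$ is a diffeomorphism. Changing variables gives
$$\mathbb E\Big[\det(I-\lambda A)\exp\Big(\lambda\sum_ja_ju(t_j+x)-\tfrac12\lambda^2a^{\mathsf T}Ga\Big)\Big]=1 .$$
Since $|\operatorname{tr}A^r|=|\operatorname{tr}\tilde A^r|\le C_*^r\sum_j\chi_j$, the logarithmic series gives
$$\log\det(I-\lambda A)\ge-\lambda\operatorname{tr}A-C\lambda^2\sum_j\chi_j.$$
Also $a^{\mathsf T}Ga\le C\sum_j\chi_j$. Hence, for every such $Z$,
$$\mathbb E\exp\Big(\lambda\mathcal D(Z,u)-C\lambda^2\sum_j\chi_j\Big)\le1. \tag{15}$$

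**Step 3: the actual final states.** Let $\mu$ be the probability measure on $\mathcal C^2$ with density proportional to $\langle p^1\rangle^{-2}\langle p^2\rangle^{-2}$. By Lemma 9(c) and (7), the relative entropy of the law of $(Z_T,u)$ with respect to $\mu\otimes\operatorname{Law}(u)$ is at most
$$\log(4\sigma^{-4})+C\log T=o(\sqrt T).$$
Recall that $\mathbb E_PW\le\operatorname{Ent}(P|Q)+\log\mathbb E_Qe^W$. Apply this with (15) for both signs of $\lambda$. For small $\lambda>0$ we get
$$|\mathbb E\,\mathcal D(Z_T,u)|\le\frac{o(\sqrt T)}\lambda+C\lambda\sum_j\mathbb E\chi(Z_{t_j}).$$

On the other hand, (13) and (14) give
$$\mathbb E\,\mathcal D(Z_T,u)=\sum_j\int_{\mathbb R}R(s-x)\,\mathbb E(J_{t_j,s}f)(Z_{t_j})\,ds+O(1),$$
because the omitted tails $s>T-t_j$ have a bounded sum. Both estimates are uniform in $v$. Integrating over $v$ and dividing by $S$ yields $\limsup|(R*\Psi_T)(x)|\le C\lambda$. Now let $\lambda\downarrow0$.

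**Step 4: extracting the three fields.** Any locally uniform subsequential limit $\Psi$ of $\Psi_T$ satisfies $\int e^{sx/l^2}R(s)\Psi(s)ds=0$ for every $x$. Uniqueness of the Laplace transform gives $\Psi=0$. By the Arzelà–Ascoli theorem, $\Psi_T(s)\to0$ for every $s$.

For $0<s\le1$, equations (1), (2) and (12) give the expansion, in $C^1(|p|\le K)$,
$$J_{t,s}=e_p-se_\theta-\tfrac k2s^2\cos\theta\,e_p+O\Big(s^3\Big(1+\int_t^{t+1}|u|\Big)\Big).$$
By Lemma 5 and (11), the remainder contributes $O(s^3)$ to $\Psi_T(s)$. So any joint subsequential limits $\alpha_0,\alpha_1,\alpha_2$ of the three bounded quantities in the lemma satisfy $|\alpha_0-s\alpha_1-\frac k2s^2\alpha_2|\le Cs^3$. Since $k>0$, all three vanish. ∎

**Lemma 11.** *We have $\Lambda=O(\sqrt T)$, and for large $T$,*
$$\int_\tau^T\mathbb P(|p_t^i|\le L)\,dt\le CL\sqrt T\qquad\text{for all }L\ge1. \tag{16}$$
*Moreover, for every fixed $K$,*
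$$\int_\tau^T\mathbb P(|p_t^1|\le K,\ |p_t^2|\le K)\,dt=o(\sqrt T). \tag{17}$$

*Proof.* Suppose that $\Lambda/\sqrt T\to\infty$ along a subsequence. By (8), $\nu_T(|p^1|\le L)\le C(1+L\sqrt T/S)$. A further subsequence of the $z^1$-marginals therefore converges vaguely to a finite measure.

This measure is nonzero, because $\nu_T(\langle p^1\rangle^{-2})\to1/2$ and the region $|p^1|>L$ contributes $O(1/L)$. By Lemma 10 it is invariant under translations in $p$, which is impossible. So $\Lambda=O(\sqrt T)$, and (8) gives (16).

Next let $\nu$ be a vague subsequential limit of $\nu_T$ on $\mathcal Y$. The three fields of Lemma 10 are restrictions of affine fields on $\mathbb R^3$: a vertical translation, a rotation about the axis, and the shear $x_1\partial_3$. They induce smooth complete flows on $\mathcal Y$, and by Lemma 10 each flow preserves $\nu$.

Translation invariance gives $\nu=dp^1\otimes\bar\nu$, and $\bar\nu$ is finite by (16). The time-one shear preserves $\bar\nu$ and increases $\omega_3/\omega_1$ by $1$. Finiteness forces $\omega_1=0$ almost everywhere. Rotation invariance then forces $\omega_2=0$. Put $\varrho^2=\omega_1^2+\omega_2^2$. We have shown that
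$$\nu_T\big(\varrho^2\,\mathbf 1_{\{|p^1|,|p^2|\le K'\}}\big)\to0\qquad\text{for every fixed }K'. \tag{18}$$

Finally, the dynamics does not allow the chord to stay vertical. Write $\Delta\theta=\theta^2-\theta^1$ and $\Delta p=p^2-p^1$. Then $d^2=2-2\cos\Delta\theta+(\Delta p)^2$ and $\varrho^2d^2=2-2\cos\Delta\theta$. For $t\ge\tau$,
$$|\sin\Delta\theta|\le\varrho d,\qquad |(\Delta p)'|\le k\varrho d,\qquad |(d^2)'|\le C\varrho d^2 .$$
The function $g=\Delta p\,\sin\Delta\theta/d^2$ therefore satisfies $|g|\le\varrho$. When both momenta are bounded, it also satisfies
$$\dot g=(\Delta p)^2\cos\Delta\theta/d^2+O(\varrho)=1+O(\varrho).$$

Take a smooth $\eta\ge0$, equal to $1$ on $[-K,K]$ and supported in $[-K',K']$. Then
$$\frac d{dt}\big[\eta(p^1)\eta(p^2)g\big]=\eta(p^1)\eta(p^2)+O\big((1+|u|)\varrho\,\mathbf 1_{\{|p^1|,|p^2|\le K'\}}\big).$$
Integrate over $[\tau,T]$ and take expectations. The boundary terms are bounded. The error is $o(\sqrt T)$ by Cauchy–Schwarz, Lemma 5 and (18). This proves (17). ∎

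## Appendix D. Proofs of the theorems

### D.1 Proof of Theorem 2

Use the twins of Appendix C. We first show that, for fixed $x\in(0,1]$ and $K$,
$$\mathbb P(|p^2_{xT}-p^1_{xT}|\le K)\to0. \tag{19}$$

Let $F=\langle q^1\rangle\,\eta(q^2-q^1)$, with $\eta$ as above. It satisfies the hypothesis of Lemma 6 on $[\tau,xT]$. To estimate $\Lambda_F$, split its $i$th term into three parts:

- The region $|p^i|>L$ contributes $O(\sqrt T/L)$, by (16).
- The region $|u|>L$ contributes $O(\sqrt T/L)$, by Lemma 5.
- On the rest, both momenta are bounded in terms of $L$, by (5) and the support of $\eta$. This contributes $o(\sqrt T)$, by (17).

Thus $\Lambda_F=o(\sqrt T)$. Also
$$0\le\partial^2F=\langle q^1\rangle^{-3}\eta\le C(1+|u|)^2\langle p^1\rangle^{-2}\eta .$$
By Cauchy–Schwarz and Lemma 5, its integrated expectation is at most $C\Lambda^{1/2}\Lambda_F^{1/2}$. Lemma 6 and (7) now give
$$\mathbb EF(\boldsymbol q_{xT})\le C\sqrt\tau+o(\sqrt T)=o(\sqrt T). \tag{20}$$

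Next apply Lemma 6 from time $0$ to the function $\cos(yq^1/\sqrt T)$, for fixed $y$. Here $M=2y^2/T$, so the error is $O((\tau+\sqrt T)/T)=o(1)$, uniformly in the final time. Gronwall's inequality gives
$$\mathbb E\cos(yq^1_{xT}/\sqrt T)\to e^{-\kappa_\infty xy^2}.$$
Hence $|q^1_{xT}|/\sqrt T$ converges in law to the absolute value of a nondegenerate Gaussian. With (20), this gives $\mathbb P(|q^2_{xT}-q^1_{xT}|\le K)\to0$ for every $K$. Since $q^i-p^i$ is tight, (19) follows.

(a) Let $E_i=\{|p_T^i-\hat p_T|\le K+1\}$, where $\hat p_T$ is computed from the sensor values of $u$. By Lemma 9(a,b), the probability in the theorem is at most $\mathbb P(E_1)+o(1)$. Conditional independence and (19) give
$$\mathbb P(E_1)^2\le\mathbb E\big[\mathbb P(E_1\mid u)^2\big]=\mathbb P(E_1\cap E_2)\to0.$$

(b) Projection onto the unit disc reduces the error, so assume $|B_t|\le1$. By Lemma 9, uniformly in $t$,
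$$|\mathbb E\,e^{i\theta_t}\overline{B_t}|\le\big(\mathbb E\,|\mathbb E[e^{i\theta^1_t}\mid u]|^2\big)^{1/2}+o(1)=\big(\mathbb Ee^{i\Delta\theta_t}\big)^{1/2}+o(1).$$
The derivative of $\Delta p$ is bounded. If $|\Delta p_t|>K$ with $K$ large, integration by parts therefore gives $|\int_t^{t+1}e^{i\Delta\theta_s}ds|\le C/K$. By (19) and dominated convergence, $T^{-1}\int_0^T\mathbb Ee^{i\Delta\theta_t}dt\to0$. Conclude with Jensen's inequality and $|e^{i\theta}-B|^2\ge1-2\operatorname{Re}(e^{i\theta}\bar B)$. ∎

### D.2 The upper bound in Theorem 3

Apply Appendix C with no sensors, so that $\tau=C_1\sqrt T$. We work along $z=z^1$.

**Lemma 12.** *There is $C_3$ with the following property. Let $I=[a,a+L]$ with $a\ge\tau$ and $L\ge1$, and put*
$$\Xi_I=\sup_{t\in I}\Big|\int_a^tu\Big|+\Big(L\int_IN_t\,dt\Big)^{1/3}.$$
*If $|p_a|\ge C_3\Xi_I$, then $\|D\Phi_{s,t}(z_s)\|\le CL$ for all $s,t\in I$.*

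*Proof.* Let $P=|p_a|$. Then $P\ge C_3$, $L\int_IN\le P^3$ and $\sup_I|u|\le2\int_IN$. As long as $|p|\ge P/2$, equations (5) and (6) give $|p_t-p_a|\le P/C_3+C$. For large $C_3$, continuity implies that $|p|\ge P/2\ge1$ throughout $I$.

Define
$$\beta=\frac{k\sin\theta}p-\frac{ku\cos\theta}{p^3},\qquad U=\dot\beta-\beta^2-k\cos\theta .$$
Direct differentiation gives
$$U=O(N|p|^{-3}),\qquad \beta=\frac d{dt}\Big(-\frac{k\cos\theta}{p^2}\Big)+O(N|p|^{-3}).$$
Hence $\beta$ and $\gamma(t)=\int_a^t\beta$ are bounded on $I$, and $L\int_I|U|\le C$.

For a solution $(\delta\theta,\delta p)$ of the variational equation, put $y=e^\gamma\delta\theta$ and $v=e^{-\gamma}(\delta p+\beta\,\delta\theta)$. Then $\dot y=e^{2\gamma}v$ and $\dot v=e^{-2\gamma}Uy$. By Gronwall's inequality, $|y|+L|v|$ changes by at most a constant factor on $I$. ∎

Call $I$ *bad* if $|p_a|<C_3\Xi_I$. Let $L$ be an integer and let $w(p)=\langle p/L^{3/4}\rangle^{-2}$. We have
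$$\sup_{t\in I}\Big|\int_a^tu\Big|^4\le C\sum_{0\le j<L}\Big(\Big|\int_a^{a+j}u\Big|^4+\int_{a+j}^{a+j+1}u^4\Big).$$
Lemma 5 and Jensen's inequality therefore give $\mathbb E[w(p_a)\Xi_I^2]\le CL^{3/2}\,\mathbb Ew(p_a)$. It follows that
$$\mathbb P(I\text{ is bad})\le\mathbb E\big[w(p_a)\langle C_3\Xi_I/L^{3/4}\rangle^2\big]\le C\,\mathbb Ew(p_a).$$
By (16), the integral of the right side over $a\in[\tau,T]$ is at most $CL^{3/4}\sqrt T$.

Take nested dyadic grids with interval lengths $1,2,\dots,2^{\lceil\log_2T\rceil}$. Translate them by an independent shift, uniform over the largest length. The expected number of bad grid intervals of length $L$ in $[\tau,T]$ is then at most $CL^{-1/4}\sqrt T$.

Partition $[\tau,T]$ into $O(\log T)$ grid intervals and two pieces of length at most $1$. Repeatedly bisect every bad interval of length greater than $1$. By Lemma 12 or (2), a final piece of length $L$ contributes at most $C\log(2+L)$ to the logarithm of the amplification. Every final piece is either an initial piece or half of a bad interval. Along $z^1$, we conclude that
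$$\mathbb E\log\Sigma_T\le c_0\tau+C\log^2T+C\sqrt T\sum_{j\ge0}(1+j)2^{-j/4}\le C\sqrt T .$$

By Lemma 9(b) and variation of constants, the linearizations along $z^1$ and $z(u+\varphi_{\xi^1})$ differ by at most $kTe^{-2c_0T}$. Markov's inequality and Lemma 9(a) now give the upper bound for (1). ∎

### D.3 Proof of Theorem 1 and the lower bound in Theorem 3

Let $\hat z$ solve (1) with the force $\hat u$ of Lemma 7, and put $\alpha=\int_0^T|u-\hat u|$. Linearizing around $z$, the error $e(t)=\sup_{s\le t}|\hat z_s-z_s|$ satisfies $e(t)\le\Sigma_T(\alpha+\frac12kTe(t)^2)$. By continuity,
$$2kT\Sigma_T^2\,\alpha<1\quad\Longrightarrow\quad e(T)\le2\Sigma_T\,\alpha. \tag{21}$$

**Theorem 1(a).** Take $r=\lceil C'\sqrt T+\log(1/\varepsilon)\rceil$ with $C'$ large. Lemma 7 applies when $m\ge Cm_*$. The upper bound on $\Sigma_T$, Markov's inequality and (21) give $e(T)\le\varepsilon/2$ with probability at least $1-\delta/2$.

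The map from the data to $\hat z$ is continuous, and the data lie in some cube with probability at least $1-\delta/2$. The theorem of Chen and Chen [1] states that, for compact $K_1$, a continuous operator from a compact subset of $C(K_1)$ to $C([0,T])$ is uniformly approximable by branch–trunk networks with $\tanh$ activation and sensors in $K_1$. Apply it to this cube, with $K_1=\{x_1,\dots,x_m\}$ and accuracy $\varepsilon/4$ for each component.

**Theorem 1(b).** It suffices to show that the success probability tends to zero along every sequence with $m=o(m_*)$. On a subsequence where $\log(1/\varepsilon)\le\sqrt T$, this follows from Theorem 2(a).

On a subsequence where $\log(1/\varepsilon)>\sqrt T$, take $\tau=T$ and $n=\lceil\log T+50m/T\rceil$. Then $n^2=o(\log(1/\varepsilon))$, and (10) holds. By Lemma 9, the success probability is at most $o(1)+2\sigma^{-2}\pi(2\varepsilon)^2$, which tends to zero.

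**The lower bound in Theorem 3.** If it fails, there are $\delta>0$ and a sequence along which $\mathbb P(\log\Sigma_T\le a_T)\ge\delta$, with $a_T=o(\sqrt T)$. Take $r=\lceil2a_T+3\log T\rceil$ in Lemma 7. This needs only $o(T^{5/4})$ sensors. By Markov's inequality and (21), $e(T)\le1$ with probability at least $\delta-o(1)$. This contradicts Theorem 2(a). ∎

### D.4 Proof of Theorem 4

If $c$ is the Lipschitz constant, replacing $u$ by $\hat u$ changes the solution by at most $ce^{cT}\int_0^T|u-\hat u|$. Apply Lemma 7 with $r=\lceil(c+2)T\rceil$, which needs $O(T^{3/2})$ sensors. Then use Markov's inequality and approximate by a network as above.

For the lower bound, apply Lemma 8 with $\tau=T$ and $n=\lceil\log T+50m/T\rceil=o(\sqrt T)$. Write $u=X\varphi/\|\varphi\|_H+u^\perp$, where $X$ is standard normal and independent of $u^\perp$. The data depend only on $u^\perp$. Given $u^\perp$, the solution of $\dot s=s+u$ at time $T$ is Gaussian with standard deviation
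$$\frac1{\|\varphi\|_H}\int_0^Te^{T-t}\varphi(t)\,dt\ge\tfrac12e^{T/2-o(T)},$$
because $\varphi\ge0$ has mass $1-o(1)$ on $[0,T/2]$. This tends to infinity, which proves the claim. ∎
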